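# Second-Order Optimal Best-Arm Identification under a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best-arm identification when the means are drawn from a known prior, and both the error probability and the sample size are averaged over it. For Gaussian rewards and priors, the optimal sample complexity was known only up to a constant factor. We prove that it equals
$$\frac{A^2}{4\delta}+B\log^2(1/\delta)+o\big(\log^2(1/\delta)\big)$$
and identify both constants. The constant $A$ comes from near-ties between two arms and involves the Chernoff–Bather free boundary. The constant $B$ comes from near-ties between three arms and involves the frequentist characteristic time. A variant of the Top-Two Transportation Cost rule, with a stopping rule based on posterior probabilities, attains both terms.

## 1 Introduction

In best-arm identification (BAI), a learner samples $K$ distributions adaptively, stops after $\tau$ samples, and recommends an arm $J$. She hopes that $J$ is the arm $I^\star$ with the largest mean.

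Formally, we fix $K\ge3$. Arm $i$ gives rewards $\mathcal N(\mu_i,\sigma_i^2)$, and the means $\mu_i\sim\mathcal N(m_i,\xi_i^2)$ are independent. The parameters $m_i$ and $\xi_i,\sigma_i>0$ are known. The symbols $\mathbb P,\mathbb E$ include the draw of $\mu$, and $\mathbb P_\mu,\mathbb E_\mu$ condition on it. Our object of study is
$$N^\star(\delta)=\inf\{\mathbb E[\tau]:\ \mathbb P(J\ne I^\star)\le\delta\},$$
where the infimum covers all adaptive, possibly randomized, strategies.

The frequentist version of this problem is well understood. Garivier and Kaufmann (2016) found its exact leading term $T^\star(\mu)\log(1/\delta)$. The top-two rules of Russo (2016) and Qin et al. (2017) offer a simple approach to it. In particular, Shang et al. (2020) introduced Top-Two Transportation Cost (T3C), which challenges a leader with the arm of smallest transportation cost, and analyzed it with a Bayesian stopping rule.

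Less is known about $N^\star(\delta)$. Jang et al. (2024) posed the problem in the model above. They showed that every frequentist $\delta$-correct strategy, including the one of Shang et al., has $\mathbb E[\tau]=\infty$. They also placed $N^\star(\delta)$ between orders $1/\delta$ and $\log(1/\delta)/\delta$. For common variances, Huang et al. (2026) removed the logarithm. They obtained exact constants only when the learner may abstain with probability much larger than $\delta$. To our knowledge, even the leading constant of $N^\star(\delta)$ has remained open.

Sharper results exist for testing the sign of a single mean (Chernoff, 1961; Bather, 1962; Lai, 1988). Two-armed Gaussian problems in continuous time reduce to such a test (Fudenberg et al., 2018; Liang et al., 2022). With more arms, the allocation within a pair depends on the other arms, and the usual pairwise reduction fails (Jennison et al., 1982).

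**Contributions.** (1) We determine the leading constant of $N^\star(\delta)$. (2) We determine its second-order term, including the constant. (3) We give an anytime top-two sampling rule and a Bayesian stopping rule that together use only $o(\log^2(1/\delta))$ more samples than the optimal strategy. (4) We obtain the corresponding expansion of the Bayes risk when each sample has a small cost.

**Outline.** Section 2 presents the strategy, and Section 3 defines the constants. Section 4 states the main results and reduces them to lemmas that are proved in the appendices. Section 5 evaluates an example.

## 2 A Bayesian BAI Strategy

### 2.1 Sampling rule

**Gaussian model.** Let $T_i$ be the current number of pulls of arm $i$, and let $S_i=T_i+\sigma_i^2/\xi_i^2$. The posterior of $\mu_i$ is $\mathcal N(\hat\mu_i,\sigma_i^2/S_i)$. For a pair of arms, put $\sigma_{ij}=\sigma_i+\sigma_j$ and
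$$\theta_{ij}=\frac{\mu_i-\mu_j}{\sigma_{ij}},\qquad Y_{ij}=\frac{\hat\mu_i-\hat\mu_j}{\sigma_{ij}},\qquad N_{ij}=\frac{\sigma_{ij}^2}{\sigma_i^2/S_i+\sigma_j^2/S_j},\qquad Z_{ij}=Y_{ij}\sqrt{N_{ij}}.$$
The posterior of $\theta_{ij}$ has mean $Y_{ij}$ and precision $N_{ij}\asymp\min(S_i,S_j)$. When $Z_{ij}\ge0$, the quantity $Z_{ij}^2/2$ is the transportation cost of T3C, computed with the prior included.

**Description of the rule.** We keep a weight $Q_{ij}$, initially zero, for each unordered pair. Arm $i$ has the target $\tilde T_i=\sigma_i(\sum_{j\ne i}Q_{ij})^{1/2}$. A round has four steps, with ties broken by a fixed order.

1. Choose the leader $I=\arg\max_i\hat\mu_i$.
2. Choose the challenger $I'=\arg\min_{j\ne I}\Psi_{Ij}$, where $\Psi_{ij}=|Z_{ij}|+\log N_{ij}$.
3. Increase $Q_{II'}$ until one of $\tilde T_I,\tilde T_{I'}$ has grown by one.
4. Pull $I$, $I'$ or both, so that $T_i=\lfloor\tilde T_i\rfloor$ for all $i$.

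### 2.2 Rationale for the rule

The logarithmic penalty, adapted from Jourdan et al. (2022), prevents an unlucky best arm from being neglected. The weights enforce the balance condition $T_{I^\star}^2/\sigma_{I^\star}^2\approx\sum_{j\ne I^\star}T_j^2/\sigma_j^2$ of Glynn and Juneja (2004). Chen and Ryzhov (2019) and You et al. (2023) enforce it by other means. Our weights do not depend on which arm of a pair is leading. This matters because most of the cost comes from instances on which the leader keeps changing.

### 2.3 Stopping and recommendation rules

**The Chernoff–Bather boundary.** Suppose that $\theta\sim\mathcal N(y,1/t)$ and that we observe a Brownian motion with drift $\theta$. Index time by the posterior precision $u\ge t$. The posterior mean $Y_u$ is then a Brownian motion started at $y$, run in the clock $1/t-1/u$. At cost $c$ per unit time, the optimal risk of testing the sign of $\theta$ is
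$$v_c(y,t)=\inf_{\nu\ge t}\mathbb E\big[\Phi(-|Y_\nu|\sqrt\nu)+c(\nu-t)\big]\le\tfrac12.$$
Here $\nu$ ranges over stopping times and $\Phi$ is the standard normal distribution function.

**Proposition 1** (Ekström and Vaicenavicius, 2015). *There is a continuous nonincreasing function $z:(0,\infty)\to(0,\infty)$ such that, with $b(t)=z(ct)/\sqrt t$, it is optimal to stop as soon as $|Y_u|\ge b(u)$. For $|y|=b(t)$,*
$$v_c(y,t)=c\int_t^\infty\mathbb P\big(|Y_u|<b(u)\big)\,du.\tag{1}$$

This is the Gaussian-prior case of their results on the boundaries (Section 4) and the infinite-horizon integral equations (Section 5). Symmetry and Brownian scaling give the stated form of $b$.

**Bayesian stopping rule.** Call a pair *resolved* when $|Z_{ij}|\ge z(cN_{ij})$. This means that one ordering of its two arms has posterior probability at least $\Phi(z(cN_{ij}))$. Before each round, we stop if the leader is resolved against every other arm. Otherwise we continue, up to a cap of $H$ rounds. We recommend the leader. Denote the complete strategy by $\pi(c,H)$.

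## 3 Two Optimality Criteria

Besides $N^\star(\delta)$, we consider the optimal Bayes risk
$$R(c)=\inf\{\mathbb P(J\ne I^\star)+c\,\mathbb E[\tau]\}.$$
The same two constants govern both criteria.

**Definition 1.** Let $h_i$ and $F_i$ be the prior density and distribution function of $\mu_i$. For distinct arms $i,j,k$, define
$$p_{ij}=\int_{\mathbb R} h_ih_j\prod_{l\ne i,j}F_l,\qquad p_{ijk}=\int_{\mathbb R} h_ih_jh_k\prod_{l\ne i,j,k}F_l.$$
For $0<\rho\le1$, let
$$T_{ijk}(\rho)=\min_{t_i,t_j,t_k>0}\Big\{t_i+t_j+t_k:\ \frac{\sigma_i^2}{t_i}+\frac{\sigma_j^2}{t_j}\le\frac{\rho^2}2,\ \ \frac{\sigma_i^2}{t_i}+\frac{\sigma_k^2}{t_k}\le\frac12\Big\}.$$
This is the characteristic time of three arms with best arm $i$ and gaps $\rho$ and $1$. With $\kappa=\int_0^\infty z(s)s^{-1/2}ds$, set
$$A=\kappa\sum_{i,j}\sigma_{ij}p_{ij},\qquad B=\sum_{i,j,k}p_{ijk}\bigg[\int_0^1\Big(T_{ijk}(\rho)-\frac{2\sigma_{ij}^2}{\rho^2}\Big)d\rho-\sigma_{ij}^2\bigg].$$
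The sums run over ordered tuples of distinct arms.

The universal constant $\kappa$ is finite by Lemma 1, and the integrand in $B$ is bounded by (2) below.

## 4 Fixed-Confidence Analysis

**Theorem 1.** *As $\delta\to0$,*
$$N^\star(\delta)=\frac{A^2}{4\delta}+\big(B+o(1)\big)\log^2(1/\delta).$$
*For all small $\delta$, there is $c_\delta\sim4\delta^2/A^2$ such that $\pi(c_\delta,\lceil\delta^{-7}\rceil)$ has error probability exactly $\delta$ and satisfies $\mathbb E[\tau]=N^\star(\delta)+o(\log^2(1/\delta))$.*

The proof has three parts. Write $L=\log(1/c)$. The **first step** is a lower bound on the Bayes risk.

**Theorem 2.** *As $c\to0$, $R(c)\ge A\sqrt c+(B/4-o(1))\,cL^2$.*

The **second step** shows that our strategy matches it.

**Theorem 3.** *Uniformly over $c^{-3}\le H\le c^{-4}$, the strategy $\pi(c,H)$ satisfies*
$$\mathbb P(J\ne I^\star)+c\,\mathbb E[\tau]\le A\sqrt c+(B/4+o(1))\,cL^2.$$

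The **last step**, in Section 4.2, converts the cost $c$ into the risk level $\delta$.

### 4.1 Core ingredients

From now on, numerical arm labels denote ranks, so that $\mu_1>\mu_2>\cdots$. Put
$$\Delta_k=\mu_1-\mu_k,\qquad\rho=\Delta_2/\Delta_3,\qquad\ell=\log^+(\Delta_2^2/c).$$
Let $T_2^\star=2/\theta_{12}^2$ and $T_3^\star=T_{123}(\rho)/\Delta_3^2$ be the characteristic times of the best two and best three arms. The letter $C$ denotes constants that depend only on the model and may change from line to line. Adding $4\sigma_1^2/\Delta_3^2$ pulls of arm 1 and $4\sigma_3^2/\Delta_3^2$ pulls of arm 3 to the two-arm optimum shows that
$$0\le T_3^\star-T_2^\star\le C/\Delta_3^2.\tag{2}$$

The next two lemmas are proved in Appendix B.

**Lemma 1.** *Identity (1) holds for every $(y,t)$. Moreover:*

- *$z(s)=\sqrt{2\log^+(1/s)}+O(1)$ uniformly in $s$, and $z(s)\le C/s$ for $s\ge2$.*
- *The function $q(s)=\Phi(-z(s))$ satisfies $q(s)\le Cs$, and $q(s)=o(s)$ as $s\to0$.*

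*In particular,*
$$z(s)\le z(s')+\tfrac12\log(s'/s)+C\qquad(s\le s').\tag{3}$$

By (1), the posterior error probability of a resolved pair equals $c$ times the expected time it would spend unresolved if sampling went on forever. Errors and samples can therefore be counted together, as one occupation time. Its noiseless counterpart is
$$n(\theta)=\int_0^\infty\mathbf 1\{|\theta|<b(t)\}\,dt.$$

**Lemma 2.** *Let $M(c)=\mathbb E[n(\theta_{12})]+\mathbb E[\ell(T_3^\star-T_2^\star)]$. Then $M(c)=A/\sqrt c+(B/4+o(1))L^2$.*

### 4.2 Proof of Theorem 1

A strategy with error at most $\delta$ has $\mathbb E[\tau]\ge(R(c)-\delta)/c$. Theorem 2 with $c=4\delta^2/A^2$ gives the lower bound.

For the upper bound, fix $H=\lceil\delta^{-7}\rceil$ and consider $\sqrt c\in[\delta/(2A),4\delta/A]$. Let $\alpha(c)$ be the error probability of $\pi(c,H)$. The sampling rule does not involve $c$. For small $c$, each of the finitely many possible equalities $|Z_{ij}|=z(cN_{ij})$ has probability zero. Hence $\alpha$ is continuous.

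Theorems 3 and 2 give, respectively,
$$\alpha(c)+c\,\mathbb E[\tau]\le(1+o(1))A\sqrt c,\qquad \alpha(c)+\tfrac c4\mathbb E[\tau]\ge(\tfrac12-o(1))A\sqrt c.$$
Thus $\frac13-o(1)\le\alpha(c)/(A\sqrt c)\le1+o(1)$, and some $c=c_\delta$ in the interval has $\alpha(c)=\delta$. For this value, Theorem 3 yields
$$\mathbb E[\tau]\le\frac{A^2}{4\delta}-\delta\Big(\frac1{\sqrt c}-\frac A{2\delta}\Big)^2+\big(B+o(1)\big)\log^2(1/\delta).$$
This is the required upper bound. Comparing it with the lower bound also gives $c_\delta\sim4\delta^2/A^2$. ∎

### 4.3 Overview of the proofs of Theorems 2 and 3

Both proofs compare the risk with $cM(c)$. For Theorem 2, we split the prior into pieces. Near a two-way tie, each piece reduces exactly to a Gaussian sign test. On the remainder, a change of measure produces $\ell T_3^\star$. Appendix C gives the proof.

For Theorem 3, we follow the method of Qin et al. (2017) and Shang et al. (2020). One light-tailed random variable controls the allocation on every path, and an over-sampled arm cannot be the challenger. We make this argument uniform as the gaps vanish. We then show that adaptive allocation changes the expected occupation time of the best pair by only $o(L^2)$. Appendix D gives the proof.

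## 5 Numerical Illustration

Suppose that all $\sigma_i$ equal $\sigma$. Solving the program in Definition 1 gives the parametrization, for $0<w\le\sqrt2-1$,
$$\rho^2=\frac{4w}{(1+w)^3(1-w)},\qquad \frac{T_{ijk}(\rho)}{\sigma^2}-\frac8{\rho^2}=\frac{2(1+w)^3(1-w+w^2)}{1+w^2}.$$
Numerical integration gives $B\approx-1.54\,\sigma^2\sum p_{ijk}$, so the second-order term is negative. For three arms with a common prior of variance $\xi^2$,
$$N^\star(\delta)\approx\frac{\sigma^2}{\xi^2}\Big(\frac{9\kappa^2}{4\pi\delta}-0.85\log^2(1/\delta)\Big).$$

## 6 Conclusion

We have found the first two terms of the sample complexity of Gaussian BAI under a prior, and a top-two strategy that attains both. The results are asymptotic for a fixed number of arms. The parameter $c_\delta$ is defined by the scalar equation $\alpha(c)=\delta$, and we have no closed form for it. Correlated priors, other reward families and the opportunity-cost loss remain to be treated.

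## A Notation and Basic Estimates

We assume $c^{-3}\le H\le c^{-4}$. Limits are taken as $c\to0$, with the auxiliary parameters $\eta,\varepsilon$ fixed. Constants $C_\eta,C_\varepsilon$ may depend on these parameters. If $K=3$, set $\Delta_4=\infty$.

**Concentration.** Represent the rewards of arm $i$ as the unit increments of $\mu_is+\sigma_i\mathcal B_i(s)$, where the $\mathcal B_i$ are independent Brownian motions. Let $W=1+W'+W''$, with
$$W'=\max_i\frac{|\mu_i-m_i|}{\xi_i},\qquad W''=\max_i\sup_{s\le H^2}\frac{|\mathcal B_i(s)|}{\sqrt{s+\sigma_i^2/\xi_i^2}}.$$
All gaps are at most $CW$. While all sample sizes are at most $H^2$,
$$|\hat\mu_i-\mu_i|\le W\sigma_i/\sqrt{S_i},\qquad\big|Z_{ij}-\theta_{ij}\sqrt{N_{ij}}\big|\le2W.\tag{4}$$

The variable $W''$ is independent of $\mu$. The Brownian maximal inequality on dyadic blocks gives $\mathbb P(W''>x)\le CLe^{-x^2/4}$. Let $h$ be the joint prior density, and let $\tilde h$ be its version with doubled variances. For each fixed $a>0$, the ratio $e^{aW'}h/\tilde h$ is bounded. Hence, for $f\ge0$,
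$$\mathbb E[e^{aW}f(\mu)]\le L^{o(1)}\!\int f\tilde h,\qquad\mathbb E[f(\mu);W'>x]\le Ce^{-x}\!\int f\tilde h.\tag{5}$$

**Small gaps.** Under either $h$ or $\tilde h$, the pair $(\Delta_2,\Delta_3)$ has density at most $Ce^{-\Delta_3}$. So $(\rho,\Delta_3)$ has density at most $Cre^{-r}$ at $\Delta_3=r$. For $f\ge0$, integration gives
$$\mathbb E\big[f(\rho)\,\ell/\Delta_3^2\big]\le CL^2\!\int_0^1\! f,\qquad\mathbb E\big[f(\rho)\min(H,\Delta_3^{-2})\big]\le CL\!\int_0^1\! f.\tag{6}$$

**A Gaussian comparison.** Suppose that $u\le t/2$, $Y_t\sim\mathcal N(y,1/u-1/t)$ and $\theta\sim\mathcal N(y,1/u)$. Differentiating the normal density in its variance gives
$$\big|\mathbb P(|Y_t|<b(t))-\mathbb P(|\theta|<b(t))\big|\le\frac{Cu^{3/2}}t\int_{-b(t)}^{b(t)}e^{-\sqrt u|x-y|}dx.\tag{7}$$

## B Proofs of the Core Lemmas

### B.1 Proof of Lemma 1

If $|y|<b(t)$, identity (1) follows from the strong Markov property at the optimal stopping time. If $y>b(t)$, consider the bounded martingale $\Phi(-Y_u\sqrt u)$, the posterior probability that $\theta<0$. It tends to zero on paths that never meet the boundary. Stopping it at the boundary and applying Proposition 1 proves (1). The case $y<-b(t)$ is symmetric.

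For the estimates, take $c=1$ and write $z=z(s)$. Note that $b$ is decreasing.

**Step 1: Upper bounds on $z$.** If $z\ge1$, start from $y=b(s)$ at $t=s/(1+z^{-2})$. For $u\in[t,s]$, the variance of $Y_u$ is at most $b(s)^2$, so $\mathbb P(|Y_u|<b(u))\ge1/4$. By (1),
$$\frac s{8z^2}\le v_1(y,t)\le\Phi(-y\sqrt t)\le e^{-(z^2-1)/2}.$$
Hence $z\le\sqrt{2\log^+(1/s)}+C$.

Starting instead from $(0,s/2)$ gives $\frac12\ge\frac s2(2\Phi(z)-1)$. Thus $z\le C/s$ for $s\ge2$. In particular, $\kappa=\int b<\infty$.

**Step 2: Lower bound on $z$.** Start from $(b(s),s)$. At $u=ws$, with $r=w^{-1/2}$, we have $Y_u\sim\mathcal N(z/\sqrt s,(1-r^2)/s)$ and $b(u)\le rz/\sqrt s$. For $w\ge4+z^4$, the density of $Y_u$ on $[-b(u),b(u)]$ is at most $C\sqrt s\,e^{-z^2/2}$. Therefore (1) gives
$$q(s)\le sf(z)+C\kappa\sqrt s\,e^{-z^2/2},\qquad f(z)=\int_1^{4+z^4}\Phi\Big(-z\sqrt{\tfrac{1-r}{1+r}}\Big)dw.$$
The function $f$ is bounded and tends to zero at infinity, as one sees by splitting the integral at $w=4$.

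We have $e^{-z^2/2}\le C(1+z)q(s)$, and $\sqrt s(1+z)\to0$ as $s\to0$ by Step 1. So $q(s)\le2sf(z)$ for small $s$. This proves $q(s)\le Cs$, hence $z(s)\to\infty$, and hence $q(s)=o(s)$. The inequality $\Phi(-z)\ge e^{-(z+1)^2/2}/\sqrt{2\pi}$ then gives the lower bound on $z$.

Finally, (3) follows from $\sqrt{2a}-\sqrt{2a'}\le1+(a-a')/2$ for $a\ge a'\ge0$. ∎

### B.2 Proof of Lemma 2

The density of $\theta_{12}$ on $(0,\infty)$ is
$$g(\theta)=\sum_{i\ne j}\sigma_{ij}\int h_i(x+\sigma_i\theta)\,h_j(x-\sigma_j\theta)\prod_{k\ne i,j}F_k(x-\sigma_j\theta)\,dx.$$
It has a bounded second derivative, and $\kappa g(0)=A$. In $g'(0)$, the terms containing $h_i'$ or $h_j'$ cancel between $(i,j)$ and $(j,i)$. Thus
$$g'(0)=-\sum_{i,j,k}\sigma_j\sigma_{ij}p_{ijk}=-\tfrac12\sum_{i,j,k}\sigma_{ij}^2p_{ijk}.$$

Define $t_1$ by $b(t_1)=1$. Lemma 1 gives $t_1\sim2L$ and
$$\int_0^\infty b=\frac\kappa{\sqrt c},\qquad\int_0^{t_1}(1+b)=O(L),\qquad\int_{t_1}^\infty b^2\sim L^2,\qquad\int_{t_1}^\infty b^3=O(L).$$
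Integrating $\mathbb P(\theta_{12}<b)=g(0)b+g'(0)b^2/2+O(b^3)$ over $t\ge t_1$, we obtain
$$\mathbb E[n(\theta_{12})]=\frac A{\sqrt c}-\frac{L^2}4\sum_{i,j,k}\sigma_{ij}^2p_{ijk}+o(L^2).$$

Next, restrict to the event that the best three arms are $i,j,k$, in this order. The density of $(\rho,\Delta_3)$ is then $r(p_{ijk}+O(r))$ at $\Delta_3=r$, and
$$T_3^\star-T_2^\star=r^{-2}\big(T_{ijk}(\rho)-2\sigma_{ij}^2/\rho^2\big).$$
The $O(r)$ correction and the region $r>1$ contribute $O(L)$ to $\mathbb E[\ell(T_3^\star-T_2^\star)]$. The lemma now follows from
$$\int_0^1\log^+(\rho^2r^2/c)\,\frac{dr}r=\tfrac14\big(\log^+(\rho^2/c)\big)^2.\qquad∎$$

## C Proof of Theorem 2

Fix a strategy and write $X=\mathbf 1\{J\ne I^\star\}/c+\tau$. All error terms below are uniform over strategies.

**Step 1: Splitting the prior.** Huang et al. (2026) also use a sub-prior near ties. We choose one that keeps the conditional law of the gap Gaussian. For a small $\eta>0$ and each unordered pair, let
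$$x_{ij}=\frac{\sigma_j\mu_i+\sigma_i\mu_j}{\sigma_{ij}},\qquad D_{ij}=x_{ij}-\max_{k\ne i,j}\mu_k,\qquad w_{ij}=\mathbf 1\{D_{ij}>0\}\exp\Big(-\frac{\theta_{ij}^2}{2\eta^2D_{ij}^2}\Big).$$
Put $w_0=1-\sum w_{ij}$.

Only pairs containing arm 1 have positive weight. Since $\Delta_3/C\le D_{12}\le\Delta_3$,
$$e^{-C\rho^2/\eta^2}\le w_{12}\le e^{-\rho^2/(C\eta^2)}.$$
For $k\ge3$, we have $D_{1k}=\Delta_2-\sigma_1\Delta_k/\sigma_{1k}$. Hence $w_{1k}\le e^{-1/(C\eta^2)}\mathbf 1\{\rho\ge1/C\}$. For small $\eta$, it follows that
$$\rho^2/C\le w_0\le1-w_{12}\le C\rho^2/\eta^2.\tag{8}$$

**Step 2: The two-arm pieces.** Fix a pair $\{i,j\}$, and drop its subscripts from $x,D,\theta$. Condition on $x$ and on the other means, with $D>0$. Then $\mu_i=x+\sigma_i\theta$ and $\mu_j=x-\sigma_j\theta$. A pull of either arm is equivalent to one $\mathcal N(\theta,1)$ observation, and other pulls carry no information. The best arm is $i$ if $\theta>0$ and $j$ if $\theta<0$.

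The conditional prior of $\theta$ is Gaussian with precision $t_*=\sigma_i^2/\xi_i^2+\sigma_j^2/\xi_j^2$. Multiplying it by $w_{ij}$ gives a multiple of some $\mathcal N(y,1/t_0)$, where $t_0=t_*+(\eta D)^{-2}$. The total mass is at most $\sqrt{t_*/t_0}$.

Under the normalized law, the strategy induces a sign test, so the mean of $X$ is at least $v_c(y,t_0)/c$. By (1) and (7), the mean of $n(\theta)$ exceeds this value by at most
$$2t_0+Ct_0^{3/2}\int_{2t_0}^\infty\frac{b(t)}t\,dt\le Ct_0\sqrt L.$$
Multiply by the mass and integrate over $D\ge\sqrt c$. Since $D$ has a bounded density, the total loss is $O(L^{3/2}/\eta)$. The pair $(\theta,D)$ also has a bounded density, so $\mathbb E[n(\theta);0<D<\sqrt c]\le C\sqrt c\int n=O(1)$. Summing over pairs,
$$\mathbb E[(1-w_0)X]\ge\mathbb E[w_{12}\,n(\theta_{12})]-o(L^2).\tag{9}$$

**Step 3: The remaining piece.** Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and let
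$$\Omega=\{\rho\ge\varepsilon^{1/3},\ W'\le1/\varepsilon,\ \Delta_2^2>c\}.$$
For $\mu\in\Omega$, $k\in\{2,3\}$ and $a\in\{0,\varepsilon,\dots,1\}$, define an alternative $\lambda$ by
$$\lambda_1=\mu_1-a\Delta_k,\qquad\lambda_k=\lambda_1+\varepsilon\Delta_k,$$
leaving the other means unchanged. For $k=3$, discard any $a$ with $|\lambda_3-\mu_2|<\varepsilon\Delta_3/2$. At most one value is discarded.

Arm 1 is not best under a retained $\lambda$. Also $\Delta_2(\lambda)\ge\varepsilon\Delta_2/2$ and $\Delta_3(\lambda)\le2\Delta_3$. By (8), $w_0h\ge1/C_\varepsilon$ at both $\mu$ and $\lambda$. For each ordering of the arms, the map $\mu\mapsto\lambda$ is linear with determinant $-\varepsilon$. Let $p(\mu)$ be the sum of the error probabilities at $\mu$ and at its retained alternatives. A change of variables gives
$$\mathbb E[p(\mu);\Omega]\le C_\varepsilon\,\mathbb E[w_0\mathbf 1\{J\ne I^\star\}].\tag{10}$$

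We may assume $\mathbb E_\mu[\tau]<\infty$. Let $\omega_i$ be the expected number of pulls of arm $i$ under $\mu$. The divergence between the laws of the observations under $\mu$ and $\lambda$ is (see Kaufmann et al., 2016)
$$\mathrm{KL}=\frac{\Delta_k^2}2\Big(\frac{\omega_1a^2}{\sigma_1^2}+\frac{\omega_k(1-a+\varepsilon)^2}{\sigma_k^2}\Big).$$
With $\varepsilon=0$, its minimum over $a\in[0,1]$ is $\Delta_k^2/(2\sigma_1^2/\omega_1+2\sigma_k^2/\omega_k)$. By the definition of $T_3^\star$, this is at most $\mathbb E_\mu[\tau]/T_3^\star$ for some $k\in\{2,3\}$. The retained grid is $2\varepsilon$-dense, so some retained alternative has
$$\mathrm{KL}\le\mathbb E_\mu[\tau]\big(1/T_3^\star+C\varepsilon\Delta_3^2\big)\le(1+C\varepsilon^{1/3})\,\mathbb E_\mu[\tau]/T_3^\star.$$

The Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ and the bound $\log x\le x$ give
$$\mathrm{KL}\ge\log\frac1{2p(\mu)}\ge\ell-\log L-\frac{2p(\mu)\Delta_2^2}{cL}.$$
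Since $T_3^\star\Delta_2^2\le C$, we conclude that on $\Omega$,
$$\mathbb E_\mu[\tau]\ge(1-C\varepsilon^{1/3})\,\ell T_3^\star-T_3^\star\log L-\frac{Cp(\mu)}{cL}.$$

Multiply by $w_0$ and integrate over $\Omega$. By (10), the error term of $X$ absorbs the last term once $L$ is large. By (8), $w_0T_3^\star\le C_\eta/\Delta_3^2$, so the middle term contributes $O(L\log L)$. By (5) and (6), the factor $1-C\varepsilon^{1/3}$ and the restriction to $\Omega$ lose at most $C_\eta\varepsilon^{1/3}L^2$. As $\varepsilon$ is arbitrary,
$$\mathbb E[w_0X]\ge\mathbb E[w_0\,\ell T_3^\star]-o(L^2).\tag{11}$$

**Step 4: Adding the pieces.** Write $n=n(\theta_{12})$ and $x=\theta_{12}^2n$. Since $b(n)=\theta_{12}$, Lemma 1 gives
$$\sqrt x=\sqrt{2\log^+\big(\theta_{12}^2/(cx)\big)}+O(1).$$
If $x<1$, this forces $\ell=O(1)$. If $x\ge1$, it gives $\sqrt{2\ell}-\sqrt{2\log x}-C\le\sqrt x\le\sqrt{2\ell}+C$. In both cases,
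$$|n-\ell T_2^\star|\le C(1+\ell)^{2/3}/\Delta_2^2.$$

Adding (9) and (11) shows that $\mathbb E[X]-M(c)$ is at least
$$\mathbb E[(1-w_{12})(\ell T_2^\star-n)]-\mathbb E[w_{12}\,\ell(T_3^\star-T_2^\star)]-\sum_{k\ge3}\mathbb E[w_{1k}\,\ell T_3^\star]-o(L^2).$$
In the first term, the region $\Delta_3<\sqrt c$ contributes at most $C\sqrt c\int n=O(1)$ in absolute value. The rest of that term is $O(L^{5/3}/\eta^2)$ by (8). The other two terms are at most $C\eta L^2$, by (2), (6) and Step 1. Since $\eta$ is arbitrary, Lemma 2 completes the proof. ∎

## D Proof of Theorem 3

### D.1 Allocation bounds on every path

By concavity of the square root, a round on $\{i,j\}$ increases $\sqrt{Q_{ij}}$ by at least $1/\max_k\sigma_k$. Also, a round increases each target by at most one. Hence, after any round on $\{i,j\}$,
$$\#\{\text{rounds on }\{i,j\}\text{ so far}\}\le C\sqrt{Q_{ij}}\le C'N_{ij},\tag{12}$$
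where $N_{ij}$ may be evaluated at the start of that round.

**Lemma 3.** *At the start of any executed round, let $k$ be the arm of the selected pair with the smaller true mean, and let $N=N_{II'}$. Then*
$$\theta_{1k}\sqrt N\le\sqrt{2\ell}+2\log(\Delta_k/\Delta_2)+C(W+\log L)\qquad\text{if }I=1,\tag{13}$$
$$\Delta_k\sqrt N\le e^{CW}+C\log(\Delta_k/\Delta_2)\qquad\text{if }I\ne1.\tag{14}$$

*Proof.* Suppose that $I=1$. Some pair $\{1,j\}$ is unresolved, so (4) gives $N_{1j}\le\bar N:=C(L+W^2)/\Delta_2^2$. By the choice of the challenger and (3),
$$\Psi_{1k}\le\Psi_{1j}\le z(c\bar N)+\log\bar N+C\le\sqrt{2\ell}+\log\Delta_2^{-2}+C(W+\log L).$$
If $N>\Delta_k^{-2}$, this and (4) give (13). Otherwise (13) is immediate.

Suppose that $I\ne1$. Then $0\le Z_{I1}\le2W-\theta_{1I}\sqrt{N_{1I}}$, and so
$$\Psi_{II'}\le\Psi_{I1}\le\log\Delta_I^{-2}+CW.$$
This gives $\Delta_I\sqrt N\le e^{CW}$, which settles the case $k=I$. If $k=I'$, then either $N\le\Delta_k^{-2}$ or $Z_{Ik}\le2\log(\Delta_k/\Delta_I)+CW$. In the second case, (14) follows from $(\Delta_k-\Delta_I)\sqrt N\le C(Z_{Ik}+2W)$. ∎

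Define
$$\Lambda=e^{CW}+\log^2L+\log^2\rho,\qquad U=\min\big(H,(\ell+\Lambda)/\Delta_3^2\big).$$
Since $\Delta_3\le CW$, we have $U\ge1/C$. Apply (12) and Lemma 3 to the last round on each pair. This shows that, throughout the run,
$$S_k\le CU\ \ (k\ge3),\qquad S_1,S_2\le CU/\rho^2,\qquad\#\{\text{rounds not on }\{1,2\}\}\le CU.\tag{15}$$
It also bounds the total number of rounds by $C(L+e^{CW})/\Delta_2^2$. By (5), the cap is therefore reached with probability at most $L^{1/2+o(1)}/\sqrt H\le c$.

Introduce the event
$$G=\{\rho\ge\eta,\ \ell\ge\eta L,\ \Delta_4\ge L\Delta_3,\ W\le(\log L)^{2/3}\}.$$
On $G$ we have $\Delta_2^2\ge c^{1-\eta}$. Hence, for small $c$, the cap is not reached on $G$, and $cU\to0$ uniformly on $G$.

**Lemma 4.** *We have $\mathbb E[U\rho^{-2/3}]=O(L^2)$ and $\mathbb E[U\rho^{-2/3};G^c]\le(C\eta^{1/3}+o(1))L^2$.*

*Proof.* Use $U\le\ell/\Delta_3^2+\Lambda\min(H,\Delta_3^{-2})$. By (5) and (6), the second summand contributes $L^{1+o(1)}$ and the first contributes $O(L^2)$. For the first summand, the four ways in which $G$ can fail contribute as follows.

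- The event $\rho<\eta$ contributes at most $C\eta^{1/3}L^2$, by (6).
- The event $\ell<\eta L$ contributes at most $C\eta L^2$, since $\ell=0$ when $\Delta_3\le\sqrt c$.
- On $\Delta_4<L\Delta_3$, the density of $(\rho,\Delta_3)$ is also at most $CLr^2$. Splitting at $r=1/L$ gives $O(L\log L)$.
- The event $W>(\log L)^{2/3}$ contributes $o(L^2)$, by (5) and the tail bound for $W''$. ∎

### D.2 Over-sampled arms are not selected

**Lemma 5.** *Uniformly on $G$, $\tau\le(1+o(1))\,\ell T_3^\star$.*

*Proof.* Let $(t_1^\star,t_2^\star,t_3^\star)$ attain $T_3^\star$. The Lagrange conditions are
$$\frac{\sigma_1^2}{t_1^\star}+\frac{\sigma_j^2}{t_j^\star}=\frac{\Delta_j^2}2\quad(j=2,3),\qquad\Big(\frac{t_1^\star}{\sigma_1}\Big)^2=\Big(\frac{t_2^\star}{\sigma_2}\Big)^2+\Big(\frac{t_3^\star}{\sigma_3}\Big)^2.$$
On $G$, each $t_j^\star\Delta_3^2$ lies in $[1/C_\eta,C_\eta]$. Put $a_j=S_j/t_j^\star$.

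By (12) and Lemma 3, all pairs other than $\{1,2\}$ and $\{1,3\}$ have $\sqrt Q=o(\ell/\Delta_3^2)$. Constants are also $o(\ell/\Delta_3^2)$ on $G$. The definition of the targets therefore gives, at all times,
$$a_1=(\beta_2a_2^2+\beta_3a_3^2)^{1/2}+o(\ell),\qquad\beta_j=\Big(\frac{\sigma_1t_j^\star}{\sigma_jt_1^\star}\Big)^2.\tag{16}$$
Here $\beta_2+\beta_3=1$ and $\beta_j\ge1/C_\eta$. The true transportation costs $x_j=\theta_{1j}^2N_{1j}/2$ are harmonic means:
$$\frac1{x_j}=\frac{1-\gamma_j}{a_1}+\frac{\gamma_j}{a_j},\qquad\gamma_j=\frac{2\sigma_j^2}{t_j^\star\Delta_j^2}\in[1/C_\eta,1].\tag{17}$$

Consider a round with leader 1 and challenger $k\in\{2,3\}$. By (13), $x_k\le(1+o(1))\ell$. For $j\in\{2,3\}$, the choice of the challenger and (4) give
$$\sqrt{2x_k}+\log x_k\le\sqrt{2x_j}+\log x_j+4W+C_\eta.$$
Hence $x_k\le x_j+o(\ell)$. Take $j$ with the smaller $a_j$. Then (16) and (17) yield $x_k\le a_1+o(\ell)$.

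We claim that $a_k\le(1+o(1))\ell$. This is clear if $a_k\le\ell$. It also holds if $a_k\le a_1$, because then $a_k\le x_k$. In the remaining case, (16) gives $a_1/a_k\ge1/C_\eta$, and (17) gives
$$o(\ell)\ge x_k-a_1\ge\gamma_k\frac{a_1}{a_k}(a_k-a_1)\ge0.$$
So $a_k\le a_1+o(\ell)\le x_k+o(\ell)$, which proves the claim.

Now take the last round on $\{1,k\}$. Use the claim if its leader is 1, and (14) otherwise. In either case the final weight satisfies $\sigma_k\sqrt{Q_{1k}}\le(1+o(1))\ell t_k^\star$. Thus the final values of $a_2$ and $a_3$ are at most $(1+o(1))\ell$. By (16), so is that of $a_1$. The other arms receive $o(\ell/\Delta_3^2)$ pulls. ∎

### D.3 Occupation times

Fix a pair $\{i,j\}$ by its original labels. Reveal each reward continuously along its Brownian path. After the strategy stops, continue by pulling $i$ and $j$ alternately. For the analysis of this pair, reveal all means and rewards of the other arms at the outset.

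Index the resulting filtration $(\mathcal G_t)$ by $t=N_{ij}$, whose initial value is a constant $N_0$. The posterior of $\theta_{ij}$ is Gaussian with precision $t$. Its mean $Y_t$ is a continuous martingale with quadratic variation $1/N_0-1/t$. By Lévy's characterization, $Y$ is the process of Section 2.3, whatever the allocation.

Let
$$O_{ij}=\int_{N_0}^\infty\mathbf 1\{|Y_t|<b(t)\}\,dt=O_{ij}^-+O_{ij}^+,$$
where the two parts accrue before and after the strategy stops. The part beyond $t=H$ has mean at most $C\int_H^\infty b=O(1)$. For $t\le H$, the sample sizes are at most $CH$, so (4) applies.

**Lemma 6.** *$\mathbb E[O_{12}]\le\mathbb E[n(\theta_{12})]+L^{3/2+o(1)}$.*

*Proof.* Fix $\{i,j\}$ and put $D=\min(\mu_i,\mu_j)-\max_{k\ne i,j}\mu_k$. Then $\chi=\mathbf 1\{D>0\}$ indicates that $\{i,j\}$ is the best pair. Define the $\mathcal G_u$-measurable indicator $\chi_u$ in the same way, with $\mu_i,\mu_j$ replaced by their posterior means. Since $S_i,S_j\ge u/C$, (4) gives
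$$|\chi_u-\chi|\le\mathbf 1\{|D|\le CW/\sqrt u\}.\tag{18}$$
The pair $(\theta_{ij},D)$ has a bounded density under $\tilde h$.

Fix $t\in[2N_0,H]$ and let $\zeta=\mathbf 1\{|Y_t|<b(t)\}-\mathbf 1\{|\theta_{ij}|<b(t)\}$. Put $u_l=2^lN_0$, and choose $m$ with $t/4<u_m\le t/2$. Decompose
$$\chi=\chi_{u_0}+\sum_{l=1}^m(\chi_{u_l}-\chi_{u_{l-1}})+(\chi-\chi_{u_m}).$$

By (7), $|\mathbb E[\zeta\chi_{u_0}]|\le Cb(t)/t$. For the term with $u=u_l$, condition on $\mathcal G_u$ and apply (7), followed by (4), (18) and (5):
$$\big|\mathbb E[\zeta(\chi_u-\chi_{u/2})]\big|\le\frac{Cu^{3/2}}t\int_{-b(t)}^{b(t)}\mathbb E\big[e^{CW-\sqrt u|x-\theta_{ij}|-\sqrt u|D|}\big]dx\le L^{o(1)}\frac{b(t)\sqrt u}t.$$
The product $\zeta(\chi-\chi_{u_m})$ vanishes unless $|\theta_{ij}|\le(z(ct)+2W)/\sqrt t$ and $|D|\le CW/\sqrt t$. By (5), this event has probability at most $L^{o(1)}(z(ct)+1)/t$.

Summing the geometric series and using $z(ct)\le C\sqrt L$ gives $|\mathbb E[\zeta\chi]|\le L^{1/2+o(1)}/t$. Integrate over $t$ and sum over pairs. ∎

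### D.4 The number of samples

**Lemma 7.** *$\mathbb E[\tau]\le\mathbb E[O_{12}^-]+\mathbb E[\ell(T_3^\star-T_2^\star)]+(C\eta^{1/3}+o(1))L^2$.*

*Proof.* **Step 1: On $G$.** For $t\le\ell T_2^\star$, Lemma 1 gives $z(ct)\ge\sqrt{2\ell}-C$. If $J\ne1$, then (4) gives $Z_{J1}\le2W$ and $N_{1J}\le CW^2/\Delta_2^2$, so $\{1,J\}$ could not be resolved. Hence $J=1$, and $\{1,2\}$ is resolved at stopping.

By (4), this pair is unresolved for all $t\le(\sqrt{2\ell}-CW)^2/\theta_{12}^2$. So $O_{12}^-\ge(1-o(1))\ell T_2^\star$. With Lemma 5,
$$\tau-O_{12}^-\le\ell(T_3^\star-T_2^\star)+o(\ell/\Delta_3^2)\qquad\text{on }G.\tag{19}$$

**Step 2: On every path.** We have $N_{12}\ge\sigma_{12}\min(S_1/\sigma_1,S_2/\sigma_2)\ge\sigma_{12}\sqrt{Q_{12}}-C$. With (15), this gives $\tau\le N_{12}+CU$ at stopping.

Let $V_{ij}$ count the rounds during which $\{i,j\}$ is resolved at some instant. Let $V'_{ij}$ count those at whose end it is resolved. A round increases $N_{12}$ by at most $C$, so
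$$\tau\le O_{12}^-+CV_{12}+CU.$$

We first show that $V'_{12}\le CU$. Up to one, it suffices to count the rounds that start with $\{1,2\}$ resolved. By (15), at most $CU$ of them select another pair. If such a round selects $\{1,2\}$, then the leader $I$ is unresolved against some $k\ge3$, and
$$z(cN_{12})+\log N_{12}\le\Psi_{12}\le\Psi_{Ik}<z(cN_{Ik})+\log N_{Ik}.$$
By (3), $N_{12}\le CN_{Ik}\le C'U$. By (12), there are at most $CU$ such rounds.

Next fix $\{i,j\}$. Once it is resolved during a round, it is resolved at the end of that round with conditional probability at least $1/2$. Indeed, the pulls of the round are already determined, the remaining increment of $Y$ is symmetric, and $b$ is decreasing. Since $\frac12(\frac32+\frac49)<1$, the running value of $(3/2)^{V_{ij}-3V'_{ij}}$ is a supermartingale. Thus $\mathbb E[(V_{ij}-3V'_{ij})^+]\le C$ for every pair.

It follows that $\mathbb E[\tau-O_{12}^-;G^c]\le C\,\mathbb E[U;G^c]+C$. Combine this with (19), (6) and Lemma 4. ∎

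### D.5 The probability of error

**Lemma 8.** *$\mathbb P(J\ne I^\star)\le c\,\mathbb E[O_{12}^+]+(C\eta^{1/3}+o(1))\,cL^2$.*

*Proof.* The cap contributes at most $c$. Otherwise every pair $\{J,j\}$ is resolved. Let $\mathcal F$ be the information available to the learner at stopping. By (1),
$$q_j:=\mathbb P(\mu_j>\mu_J\mid\mathcal F)=c\,\mathbb E[O_{Jj}^+\mid\mathcal F]\le q(cN_{Jj}).$$
By a union bound, it suffices to bound the mean of $c\sum_{j\ne J}O_{Jj}^+$ on this event. There are three cases.

**Case 1: $\{J,j\}=\{1,2\}$.** This contributes at most $c\,\mathbb E[O_{12}^+]$.

**Case 2: $\{J,j\}=\{1,k\}$ with $k\ge3$.** Let $N$ be the precision of the pair at stopping. By (4), $\theta_{1k}\sqrt N\ge z(cN)-2W$. If the pair is unresolved at some $t\in[N,H]$, then $\theta_{1k}\sqrt t\le z(cN)+2W$. Hence
$$t-N\le CW(\sqrt L+W)/\Delta_3^2.$$
By (5) and (6), this case contributes at most $cL^{3/2+o(1)}$.

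**Case 3: $1\notin\{J,j\}$.** Then $\mu_k>\mu_J$ for some $k\notin\{J,j\}$. From any state, the expected remaining occupation time is at most $1/(2c)$, by (1). Expanding the cube as an integral over ordered times and using the Markov property gives
$$\mathbb E[(cO_{Jj}^+)^3\mid\mathcal F]\le3!\,(1/2)^2q_j.$$
Use Hölder's inequality if $q_k<q_j$, and drop the indicator otherwise. This yields
$$\mathbb E\big[cO_{Jj}^+\mathbf 1\{\mu_k>\mu_J\}\mid\mathcal F\big]\le2\max(q_j,q_k)^{1/3}\min(q_j,q_k)^{2/3}.\tag{20}$$

One of the arms $J,j,k$ has rank at least three. By (15) and Lemma 1, it follows that $\min(q_j,q_k)\le q(CcU)$ and $\max(q_j,q_k)\le CcU/\rho^2$. So (20) is at most $CcU\rho^{-2/3}$ on every path. On $G$ it is $o(cU\rho^{-2/3})$, because $cU\to0$ and $q(s)=o(s)$. Summing over $j,k$ and applying Lemma 4 finishes the proof. ∎

**Proof of Theorem 3.** Lemmas 6, 7 and 8 give
$$\mathbb P(J\ne I^\star)+c\,\mathbb E[\tau]\le cM(c)+\big(C\eta^{1/3}+o(1)\big)cL^2.$$
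The strategy does not depend on $\eta$, so we may let $\eta\to0$. Lemma 2 then gives the result. ∎
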